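# A Short Convergence Proof for Adaptive Gradient Optimizers, and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarti and Chopra introduced a system of differential equations that contains AdaGrad, Adam, AdaBelief, and AdamSSM. Their main theorem asserts that the gradient of the objective tends to zero along every trajectory. We show that this statement is false, so it cannot be proved at its printed strength: under all of its hypotheses, the gradient norm can tend to one. We then give a short proof of a corrected theorem. It keeps the full parameter range, assumes less about the feedback function, and gives a necessary and sufficient condition for the gradient to vanish. The proof consists of one energy inequality and one crossing argument. The original conclusion follows for all parameters when the feedback function is strictly positive. It follows for generalized AdaGrad, Adam, and AdamSSM with no added hypothesis.

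## 1 Introduction

Let $f:\mathbb R^d\to(0,\infty)$ be smooth and possibly non-convex. We study continuous-time methods for the problem
$$\min_{x\in\mathbb R^d}f(x).$$
Along a trajectory $x(t)$, write $g(t)=\nabla f(x(t))$.

Adaptive methods give each coordinate its own learning rate. Generalized AdaGrad (G-AdaGrad) [2] fixes $c\in(0,1)$ and follows
$$\dot\nu_i=g_i^2,\qquad \dot x_i=-g_i/\nu_i^c. \tag{1}$$
Adam and its variants filter the gradient as well. In the models of [1], they take the form
$$
\begin{aligned}
\dot\mu_i&=b_1(g_i-\mu_i), & \dot\zeta_i&=b_2(\nu_i-\zeta_i),\\
\dot\nu_i&=b_3\zeta_i-(b_2+b_3)\nu_i+b_2\psi(g_i,\mu_i),\quad & \dot x_i&=-\frac{\mu_i}{\alpha(t)\sqrt{\nu_i}}.
\end{aligned}\tag{2}
$$
Here $0<b_2<b_1<1$, and $\alpha$ is a bias correction defined in Section 3. Adam has $b_3=0$ and $\psi(p,m)=p^2$. AdaBelief has $b_3=0$ and $\psi(p,m)=(p-m)^2$. AdamSSM has $\psi(p,m)=p^2$ and $0<b_3<4b_1-b_2$.

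Theorem 1 of [1] claims that $g(t)\to0$ for a larger system containing (1) and (2). This paper corrects that claim and proves the corrected version by a simpler argument. All references to [1] concern the June 2022 arXiv text.

### 1.1 Related work

The closest work is [1], together with its predecessor [2]. Both aim to apply Barbalat's lemma, which says that a uniformly continuous, integrable function on $[0,\infty)$ tends to zero [3]. Our crossing argument adapts the usual proof of that lemma.

Belotto da Silva and Gazeau [4] and Barakat, Bianchi, Hachem, and Schechtman [6] prove convergence for other general Adam-type systems; see also [5]. Their proofs analyze limit sets. They require a constant $\epsilon>0$ in the denominator, and either a bounded trajectory or a coercive objective. The setting of [1] provides none of these. The energy we use is not new: it is the heavy-ball energy [7], as adapted in [4, 5] and, in integrated form, in [1].

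Gould and Tanaka [8] bound the continuous-time Adam update when the second moment decays at less than twice the rate of the first. We extend this known estimate to the two-state filter in (2).

Earlier non-convergence examples use changing losses in discrete time [9] or weight decay [10]. Ours uses a fixed objective and no weight decay. It combines two familiar techniques: averaging [3], and fitting an objective to a prescribed trajectory, as in [11].

### 1.2 Our contributions

- We prove a convergence criterion for the whole parameter range of [1] (Theorem 1). The argument in [1] separates cases according to which parameters vanish, computes a matrix exponential, and determines the eventual sign of $\dot\alpha$. Our proof needs none of these steps, and uses no limit sets.
- We recover the original conclusion for every strictly positive $\psi$. We also prove the statements of [1] on G-AdaGrad, Adam, and AdamSSM in full (Corollaries 1–3).
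- We show that a correction is unavoidable. Both the main theorem of [1] and its corollary on AdaBelief have smooth counterexamples in dimension three (Theorem 2).

The proofs are in Appendix A. They use no result from [1].

## 2 The model case: generalized AdaGrad

Our hypotheses on $f$ are those of [1].

**Assumption 1.** The function $f>0$ attains its minimum.

**Assumption 2.** The function $f$ is twice differentiable, with a Hessian that is bounded on $\mathbb R^d$.

Thus $\nabla f$ is $L$-Lipschitz for some $L>0$. Since $0<f(y-\nabla f(y)/L)\le f(y)-\|\nabla f(y)\|^2/(2L)$, we have
$$\|\nabla f\|^2\le 2Lf. \tag{3}$$

System (1) shows what a convergence proof needs. Differentiation gives the identity, noted in [2],
$$f(x(t))+\frac1{1-c}\sum_i\nu_i(t)^{1-c}=\text{constant}. \tag{4}$$
So $\nu$ is bounded, which means that $g$ is square-integrable. By (3), $g$ is also bounded. Finally, $\nu_i(t)\ge\nu_i(0)>0$ bounds the velocity $\dot x$, so $g$ cannot change arbitrarily fast.

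This last step does not extend to (2), where $\nu_i$ can tend to zero.

## 3 The general adaptive gradient system

For $i=1,\dots,d$, the system of [1] is
$$
\begin{aligned}
\dot\mu_i&=-\lambda_1\mu_i+\lambda_2g_i,\\
\dot\zeta_i&=-\lambda_3\zeta_i+\lambda_3\nu_i,\\
\dot\nu_i&=\lambda_4\zeta_i-\lambda_5\nu_i+\lambda_6\psi(g_i,\mu_i),\\
\dot x_i&=-\frac{\lambda_7\mu_i+\lambda_8g_i}{\alpha(t)\,\nu_i^c},
\end{aligned}\tag{5}
$$
with $\mu(0)=\zeta(0)=0$, $\nu_i(0)>0$, and $x(0)$ arbitrary. The parameters satisfy
$$
\begin{gathered}
0<c<1,\qquad \lambda_2,\lambda_3,\lambda_6>0,\qquad 0\le\lambda_4\le\lambda_5<2\lambda_1/c,\\
\lambda_7,\lambda_8\ge0,\qquad\lambda_7+\lambda_8>0,\qquad \lambda_6<\lambda_2<1\ \text{ if }\lambda_7>0.
\end{gathered}\tag{6}
$$
The bias correction is $\alpha\equiv1$ if $\lambda_7=0$, and otherwise
$$\alpha(t)=\frac{1-(1-\lambda_2)^{t+1}}{\bigl(1-(1-\lambda_6)^{t+1}\bigr)^c}.$$
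In either case $\log\alpha$ is a difference of two bounded nondecreasing functions with bounded derivatives. Hence
$$\alpha,\ 1/\alpha,\ \dot\alpha\ \text{ are bounded, and }\ a:=|\dot\alpha|/\alpha\ \text{ is integrable on }[0,\infty). \tag{7}$$

System (1) is the case $\psi=p^2$, $\lambda_4=\lambda_5=\lambda_7=0$, with every other $\lambda_k$ equal to $1$. System (2) is the case $c=\frac12$ and
$$(\lambda_1,\dots,\lambda_8)=(b_1,\,b_1,\,b_2,\,b_3,\,b_2+b_3,\,b_2,\,1,\,0).$$

In [1], the feedback function $\psi:\mathbb R^2\to[0,\infty)$ is subject to three conditions:

- **(A)** $\psi$ is differentiable, and $\psi$ and $\nabla\psi$ are bounded on bounded sets.
- **(B)** Boundedness of $\psi(p,\cdot)$ forces boundedness of $p$.
- **(C)** If $\psi(g_i(t),\mu_i(t))\to0$, then $g_i(t)\to0$.

The claim of [1, Theorem 1] is that (6), Assumptions 1–2, and (A)–(C) imply $g(t)\to0$. We need only the following consequence of (A).

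**Assumption 3.** The function $\psi$ is nonnegative and locally Lipschitz.

Give each coordinate its own clock,
$$\tau_i(t)=\int_0^t\bigl(1+\nu_i(s)\bigr)^{-c}\,ds .$$
When $\nu_i$ is bounded, this clock runs at a rate comparable to ordinary time.

**Theorem 1.** *Let (6) and Assumptions 1–3 hold. Then (5) has a unique solution on $[0,\infty)$, the functions $g$ and $\mu$ are bounded, and $\tau_i(t)\to\infty$. For each $i$,*
$$g_i(t)\to0\quad\Longleftrightarrow\quad g_i\text{ is uniformly continuous as a function of }\tau_i .$$
*In particular, $\nabla f(x(t))\to0$ whenever*
$$\sup_{t\ge0}\ \max_i\ \|\dot x(t)\|\,\bigl(1+\nu_i(t)\bigr)^c<\infty. \tag{8}$$

Condition (8) holds if $\nu$ and $\dot x$ are bounded, and the argument in [1] asserts both bounds along the way. The next results verify (8) directly, so they assume nothing about the trajectory. The first shows that replacing $\psi\ge0$ by $\psi>0$ repairs the printed theorem for all parameters.

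**Corollary 1 (positive feedback).** *Let (6) and Assumptions 1–3 hold, with $\psi>0$ everywhere. Then $\nabla f(x(t))\to0$.*

This covers $\psi=(p-m)^2+\epsilon$ for every $\epsilon>0$. The AdaBelief algorithm of [12] includes such a constant in its second-moment update, but its model in [1] omits it.

**Corollary 2 (G-AdaGrad).** *Under Assumptions 1–2, every solution of (1) with all $\nu_i(0)>0$ satisfies $\nabla f(x(t))\to0$.*

**Corollary 3 (Adam and AdamSSM).** *Let (6) and Assumptions 1–2 hold, with*
$$\psi=p^2,\qquad c\le\tfrac12,\qquad\lambda_8=0,\qquad0<\lambda_5-\lambda_4<2\lambda_1.$$
*Then $\nabla f(x(t))\to0$. This includes Adam and AdamSSM, for which $\lambda_5-\lambda_4=b_2<b_1=\lambda_1$.*

## 4 Counterexamples to the uncorrected statement

**Theorem 2.** *Let $d=3$, $x(0)=0$, and $\nu_i(0)=1$. Consider either of the following:*

*(a) system (5) with $\psi=p^2$ and any parameters satisfying (6), $\lambda_4=\lambda_8=0$, $\lambda_7=1$, and $c\lambda_5>\lambda_1$;*

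*(b) the AdaBelief system (2), with any $0<b_2<b_1<1$.*

*There is a $C^\infty$ function $f$ satisfying Assumptions 1–2 for which $\|\nabla f(x(t))\|\to1$.*

One admissible choice in (a) is $c=\lambda_1=\lambda_2=\frac12$, $\lambda_3=1$, $\lambda_5=\frac32$, $\lambda_6=\frac14$. Since $\psi=p^2$ satisfies (A)–(C), part (a) refutes [1, Theorem 1]. Part (b) refutes [1, Corollary 3].

In both examples $\nu_3$ decays so quickly that $x_3$ accelerates without bound. The first two components of the gradient are eventually $\cos x_3$ and $\sin x_3$. They rotate ever faster, and the momentum filter averages them to zero.

**Remark 1.** Two steps in [1, Appendix A.2] are invalid. First, $\dot x_i$ is declared bounded because $\mu_i$ is bounded and $\nu_i>0$, which overlooks the possibility $\nu_i\to0$. Second, both $h=\mu_i^2\nu_i^{-c}$ and $1/h$ are declared integrable on $[0,\infty)$. This is impossible, since $h+1/h\ge2$.

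## 5 Discussion and conclusions

The inequality $\lambda_5<2\lambda_1/c$ in (6) gives energy dissipation, but it does not control the speed of the trajectory. Adam's own form shows the difference. Take $\psi=p^2$, $c=\frac12$, $\lambda_4=\lambda_8=0$, and $\lambda_7=1$. Then (6) allows every $\lambda_5<4\lambda_1$. The convergence claim is true for $0<\lambda_5<2\lambda_1$ by Corollary 3, and false for $2\lambda_1<\lambda_5<4\lambda_1$ by Theorem 2.

We do not decide the endpoint $\lambda_5=2\lambda_1$. Our counterexamples are not coercive, and we do not decide whether coercivity would restore the printed statement. All results here concern the differential equations, not their discretizations.

## A Supplemental material

Throughout, $\psi_i$ denotes $\psi(g_i,\mu_i)$. Note that (6) forces $\lambda_1>0$.

### A.1 Proof of Theorem 1

The vector field is locally Lipschitz on the region where all $\nu_i>0$. Let $[0,T)$ be the interval of the unique maximal solution in this region. Since $\zeta_i(0)=0$ and $\nu_i>0$, we have $\zeta_i\ge0$. Therefore $\dot\nu_i\ge-\lambda_5\nu_i$, and $w_i:=\nu_i^{-c}$ satisfies $\dot w_i\le c\lambda_5w_i$.

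**Energy.** Put
$$V=\alpha f(x)+\frac{\lambda_7}{2\lambda_2}\sum_iw_i\mu_i^2,\qquad \kappa=\frac{\lambda_7}{\lambda_2}\Bigl(\lambda_1-\frac{c\lambda_5}2\Bigr).$$
By (6), $\kappa\ge0$ and $\kappa+\lambda_8>0$. When $V$ is differentiated, the terms $\pm\lambda_7w_i\mu_ig_i$ cancel, leaving
$$\dot V\le aV-D,\qquad D:=\sum_iw_i\bigl(\kappa\mu_i^2+\lambda_8g_i^2\bigr)\ge0.$$
Since $V>0$ and $a$ is integrable by (7), Grönwall's inequality bounds $V$. Integrating once more gives $\int_0^TD\,dt<\infty$.

**Bounds.** By (3) and (7), $g$ is bounded. Hence so is $\mu$, because $\lambda_1>0$, and then so is each $\psi_i$. The function $S_i=\nu_i+(\lambda_4/\lambda_3)\zeta_i$ satisfies
$$\dot S_i=-(\lambda_5-\lambda_4)\nu_i+\lambda_6\psi_i\le\lambda_6\psi_i. \tag{9}$$
Consequently, for some constant $C$,
$$\nu_i(0)e^{-\lambda_5t}\le\nu_i(t)\le S_i(t)\le C(1+t).$$
On bounded time intervals these estimates also bound $\zeta$ and $\dot x$, so the solution stays in a compact subset of the region. Thus $T=\infty$. Since $c<1$, the upper bound on $\nu_i$ gives $\tau_i(t)\to\infty$.

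**Crossing.** Suppose $g_i$ is uniformly continuous in $\tau_i$ but does not tend to zero. Then there are $\varepsilon,\delta>0$ and arbitrarily late time intervals $I$, each of $\tau_i$-length $2\delta$, on which $|g_i|\ge\varepsilon$. Fix $\eta\in(0,\varepsilon]$ so small that $\lambda_2\varepsilon-\lambda_1\eta\ge2\eta/\delta$.

On such an interval $g_i$ has constant sign, say positive; the negative case is symmetric. Then $\dot\mu_i\ge2\eta/\delta$ whenever $|\mu_i|\le\eta$. So during $I$, the function $\mu_i$ passes through $[-\eta,\eta]$ at most once, and spends time at most $\delta$ there. Since $d\tau_i\le dt$, the rest of $I$ has $\tau_i$-measure at least $\delta$, and on it $|\mu_i|,|g_i|\ge\eta$. Since also $d\tau_i\le w_i\,dt$,
$$\int_ID\,dt\ge(\kappa+\lambda_8)\,\eta^2\delta .$$
As $I$ is arbitrarily late, this contradicts the integrability of $D$.

Conversely, a continuous function on $[0,\infty)$ with a finite limit is uniformly continuous. Finally, $|dg_i/d\tau_i|\le L\|\dot x\|(1+\nu_i)^c$, so (8) makes every $g_i$ Lipschitz in $\tau_i$. ∎

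### A.2 Proof of Corollary 1

Since $g$ and $\mu$ are bounded, all the $\psi_i$ lie between two positive constants. The inequality $\dot\nu_j\ge-\lambda_5\nu_j+\lambda_6\psi_j$ then gives $\inf_t\nu_j>0$.

Choose $K$ with $\psi_i\le K\psi_j$ and $\nu_i(0)\le K\nu_j(0)$ for all $i,j,t$. The pair $(K\zeta_j-\zeta_i,\ K\nu_j-\nu_i)$ solves a linear system with nonnegative initial value, nonnegative input, and matrix
$$A=\begin{pmatrix}-\lambda_3&\lambda_3\\ \lambda_4&-\lambda_5\end{pmatrix}.$$
The entries of $e^{tA}$ are nonnegative, because those of $A+(\lambda_3+\lambda_5)\mathrm{Id}$ are. Hence $\nu_i\le K\nu_j$ for all time, and $(1+\nu_i)/\nu_j$ is bounded. Since $|\dot x_j|\nu_j^c$ is bounded too, (8) holds. ∎

### A.3 Proof of Corollary 2

Identity (4) bounds $\nu$. Since $g$ is bounded and $\nu_i(t)\ge\nu_i(0)$, the velocity $\dot x$ is bounded. Thus (8) holds. ∎

### A.4 Proof of Corollary 3

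Fix a coordinate, drop its index, and put $\theta=\lambda_5-\lambda_4\in(0,2\lambda_1)$. The ratio $z=\lambda_4\zeta/\nu\ge0$ satisfies
$$\dot z\le\lambda_3\lambda_4+\lambda_5z-z^2,$$
so it is bounded. Hence $S=(1+z/\lambda_3)\nu$ obeys $\nu\le S\le K\nu$ for some $K$. By (9),
$$-\theta S+\lambda_6g^2\le\dot S\le-(\theta/K)S+\lambda_6g^2 .$$
The right inequality shows that $S$, and therefore $\nu$, is bounded.

Set $B=\lambda_2^2/\bigl(\lambda_6(2\lambda_1-\theta)\bigr)$. Young's inequality gives
$$\tfrac d{dt}\mu^2=-2\lambda_1\mu^2+2\lambda_2\mu g\le-\theta\mu^2+B\lambda_6g^2 .$$
So $u=BS-\mu^2$ satisfies $\dot u\ge-\theta u$ and $u(0)>0$. It follows that $\mu^2\le BK\nu$. Thus $|\dot x|$ is at most a constant times $\nu^{1/2-c}$, which is bounded, and (8) holds. ∎

### A.5 Proof of Theorem 2

In both cases $\lambda_4=\lambda_8=0$, $\lambda_7=1$, and $\lambda_5>0$. We first treat $g(t)$ as a smooth input of our choosing. Equations (5) then determine $\mu$, $\zeta$, $\nu>0$, and $x$ on $[0,\infty)$. Afterwards we construct $f$ with $\nabla f(x(t))=g(t)$. All $O(\cdot)$ estimates refer to $t\to\infty$.

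**Step 1: an accelerating coordinate.** We choose $g_3$ equal to $-1$ on $[0,1]$, in such a way that $v:=\dot x_3$ is positive for $t>0$ and
$$1/v=O(1/t),\qquad\dot v=O(v),\qquad\dot g_3=O(1),\qquad g_3v=O(t^{-2}). \tag{10}$$

In case (a), take any smooth $g_3\le0$ that equals $-1$ on $[0,1]$ and vanishes on $[2,\infty)$. Then $\mu_3<0$ for $t>0$. For $t\ge2$, the speed $v$ is a positive constant times $e^{(c\lambda_5-\lambda_1)t}/\alpha(t)$. With (7), this gives (10).

In case (b), take a smooth $\mu_3$, negative on $(0,\infty)$, that equals $e^{-b_1t}-1$ on $[0,1]$ and $-t^{-3}$ on $[2,\infty)$. Put $g_3=\mu_3+\dot\mu_3/b_1$. For $t\ge2$,
$$\dot\nu_3=-b_2\nu_3+9b_2b_1^{-2}t^{-8}.$$
L'Hôpital's rule, applied to $e^{b_2t}\nu_3/(e^{b_2t}t^{-8})$, gives $\nu_3\sim9b_1^{-2}t^{-8}$. Since $\alpha\to1$, we get $v\sim b_1t/3$. Moreover,
$$\dot v/v=-3/t-\dot\alpha/\alpha-\dot\nu_3/(2\nu_3)=O(1).$$
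As $g_3$ and $\dot g_3$ are $O(t^{-3})$, (10) follows.

**Step 2: two oscillating coordinates.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$G_1(s)=\chi(s)\cos s,\qquad G_2(s)=\chi(s)\sin s,\qquad g_i(t)=G_i(x_3(t))\quad(i=1,2).$$
By (10), $x_3\to\infty$ and $g_3\to0$. Hence $\|g(t)\|\to1$.

Fix $i\in\{1,2\}$, and evaluate $G_i$ and its derivatives at $x_3(t)$. For large $t$,
$$G_i''=-G_i,\qquad(G_iG_i')'=1-2G_i^2,\qquad\tfrac d{dt}(1/v)=O(1/t).$$
Therefore $r=\mu_i+\lambda_2G_i'/v$ satisfies $\dot r=-\lambda_1r+O(1/t)$. Variation of constants gives $r=O(1/t)$, so $\mu_i=O(1/t)$.

In both cases it follows that $\psi_i=G_i^2+O(1/t)$. Then
$$q=\nu_i-\frac{\lambda_6}{2\lambda_5}+\frac{\lambda_6G_iG_i'}{2v}$$
satisfies $\dot q=-\lambda_5q+O(1/t)$, and so $\nu_i\to\lambda_6/(2\lambda_5)>0$.

Consequently $W=1/(\alpha\nu_i^c)$ and $\dot W$ are bounded. So are $\dot x_i=-W\mu_i$ and $\ddot x_i$. Using $\lambda_2g_i=\dot\mu_i+\lambda_1\mu_i$, we find
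$$\lambda_2g_i\dot x_i=-\tfrac12\tfrac d{dt}\bigl(W\mu_i^2\bigr)+\bigl(\tfrac12\dot W-\lambda_1W\bigr)\mu_i^2 .$$
Since $\mu_i^2=O(t^{-2})$, the integral $\int_0^tg_i\dot x_i$ is bounded in $t$. By (10), the same holds for $i=3$.

**Step 3: the objective.** The map $t\mapsto x_3(t)$ is an increasing bijection of $[0,\infty)$, with positive derivative for $t>0$. Define $X_1,X_2,G_3$ on $[0,\infty)$ by
$$X_i(x_3(t))=x_i(t),\qquad G_3(x_3(t))=g_3(t).$$
Near $0$ we have $X_i=0$ and $G_3=-1$, so these functions are smooth up to $0$. Extend $X_i$ by zero to $\mathbb R$. By (10) and Step 2, the derivatives
$$X_i'=\frac{\dot x_i}{v},\qquad X_i''=\frac{\ddot x_i}{v^2}-\frac{\dot x_i\dot v}{v^3},\qquad G_3'=\frac{\dot g_3}{v}$$
are bounded. For $s\ge0$, put
$$F(s)=\int_0^s\bigl(G_3+G_1X_1'+G_2X_2'\bigr).$$
Then $F''$ is bounded. So is $F$, because $F(x_3(t))=\sum_{i=1}^3\int_0^tg_i\dot x_i$. Also $F(s)=-s$ near $0$.

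Let $M=2+\sup_{s\ge0}|F(s)|$. Extend $F$ smoothly to $\mathbb R$ so that $F\ge-M$ everywhere and $F=-M$ on $(-\infty,-1]$. Define
$$f(y)=1+M+F(y_3)+\sum_{i=1}^2G_i(y_3)\sin\bigl(y_i-X_i(y_3)\bigr).$$
The sum vanishes for $y_3\le1$ and is always at least $-2$. Hence $f\ge1$, with equality when $y_3\le-1$, which gives Assumption 1. The function $f$ is smooth. Its Hessian is bounded because $F''$ and $G_i,G_i',G_i'',X_i',X_i''$ $(i=1,2)$ are bounded, which gives Assumption 2.

At $y=x(t)$, both sines have argument zero. There
$$\partial_if=G_i=g_i\quad(i=1,2),\qquad\partial_3f=F'-G_1X_1'-G_2X_2'=G_3=g_3 .$$
So the constructed trajectory solves (5) for this $f$, and by uniqueness it is the solution. Along it, $\|\nabla f(x(t))\|=\|g(t)\|\to1$. ∎
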